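# A Convexity Proof of the Aging Phase Diagram of Spherical $(p+s)$-Spin Glasses within the Cugliandolo–Kurchan Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the zero-temperature aging phase diagram of spherical $(p+s)$-spin glasses found by Lang, Citro, Leuzzi, and Ricci-Tersenghi. Like them, we assume the asymptotic theory of Cugliandolo and Kurchan, with ultrametricity, local equilibration, and marginality, and we select the stable solution of highest energy. In suitable coordinates, every solution arises from one fixed curve by replacing arcs with chords, and its energy is a weighted area. A single convexity inequality then identifies the selected solution. Within this ansatz we obtain, without numerical input, the sequence of phases, the transition lines, the order of the transitions, and the comparison with the algorithmic energy.

---

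*Introduction.—* A mean-field glass cooled suddenly to zero temperature keeps evolving on ever longer time scales. In the theory of Cugliandolo and Kurchan [1,2], each scale carries an effective temperature, and the arrangement of these temperatures is labelled like a pattern of replica symmetry breaking (RSB). For spherical models with two interaction orders, Crisanti and Leuzzi [3,4] found the equilibrium patterns by studying the convexity of $1/\sqrt{f''}$, where $f$ is the covariance. The rigorous zero-temperature analyses [5–7] also count zeros with Descartes' rule of signs. We borrow both tools.

Out of equilibrium, Folena and Zamponi [8] built a marginal state with a continuous part for the $(2+9)$ model. The full aging diagram is due to Lang, Citro, Leuzzi, and Ricci-Tersenghi [9]. They solve the asymptotic equations pattern by pattern and compare the energies of the resulting branches. For $p=3$, they locate three of the four transition lines numerically, and they display the ordering of the energies for sample mixtures. We know of no other derivation.

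Here we prove their result with one formula covering all phases and one inequality covering all competing solutions. The energy of a competitor never has to be computed.

*Model and asymptotic theory.—* The energy is a centered Gaussian function on the sphere $|\boldsymbol\sigma|^2=N$ with covariance $Nf(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$, where
$$f(q)=\lambda q^p+(1-\lambda)q^s,\qquad 0<\lambda<1 .$$
Here $p\ge2$ is an integer and $s\ge p+1$. The arguments also allow real $s$. The dynamics is gradient flow from a uniformly random point.

We adopt the ansatz of Refs. [2,9]. Put $\kappa=\sqrt{f''(1)}$.

- The Lagrange multiplier tends to the marginal value $2\kappa$. The response has a fast part of weight $1/\kappa$ at correlation $C=1$, and an aging part $X(C)\,\partial_{t'}C$, with $X>0$, on $0<C<1$.
- The endpoints of the time scales form a closed set $K\subset[0,1]$, in which we include $0$ and $1$. Different scales compose ultrametrically.
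- $X$ is constant on each gap of $K$ (local equilibration).

The gaps are the discrete scales, and the intervals contained in $K$ are the continuous ones. Define
$$\chi(q)=\frac1\kappa+\int_q^1X,\qquad \psi(q)=\kappa-\int_q^1f''X .$$
The asymptotic response equation implies the endpoint conditions of Ref. [9], which we rederive in the End Matter:
$$\chi=1/\sqrt{f''},\qquad \psi=\sqrt{f''}\qquad\text{on }K\setminus\{0\}. \tag{1}$$
The multiplier is the integral of the response against $(qf')'$, and the energy is its integral against $-f'$. Marginality and the energy therefore read
$$\int_0^1(qf')'X=\kappa-\frac{f'(1)}{\kappa}, \tag{2}$$
$$E[X]=-\frac{f'(1)}{\kappa}-\int_0^1f'X . \tag{3}$$

A *solution* is a pair $(K,X)$ as above that obeys (1) and (2). We identify solutions whose functions $X$ agree almost everywhere. A solution is $k$-RSB if $X$ consists of $k$ plateaus, $k$-FRSB if it has a continuous branch as well, and FRSB if it has only a continuous branch.

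Reference [9] discards continuous branches along which $X$ decreases. We call a solution *stable* if it has no such branch, and we allow downward jumps. The maximizer below is nondecreasing, so forbidding these jumps would not change the result.

We write $E_{\rm alg}=-\int_0^1\sqrt{f''}$ for the algorithmic energy [10,11].

**Theorem.** *Exactly one stable solution $X_*$ of (1) and (2) has maximal energy $E_\infty$. It is nondecreasing and is given by Eq. (12).*

*(i) It is 1-RSB for every $\lambda$ unless*
$$\sqrt2\,(s-p)>\sqrt{(p-1)(p-2)}+\sqrt{(s-1)(s-2)} . \tag{4}$$
*This condition means $s>3$ for $p=2$ and $s>10$ for $p=3$.*

*(ii) For $p=2$ and $s>3$, the phases in order of increasing $\lambda$ are 1-RSB, 1-FRSB, and FRSB. The boundaries are given by Eq. (13).*

*(iii) For $p\ge3$, when (4) holds, they are 1-RSB, 2-RSB, 2-FRSB, 1-FRSB, and 1-RSB again. The boundaries are given by Table I and Eq. (14). For $p=3$, all four tend to $\lambda=20/21$ as $s\downarrow10$.*

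*(iv) $E_\infty\ge E_{\rm alg}$, with equality exactly in the FRSB phase.*

*(v) $E_\infty$ is continuous in $\lambda$. Its derivative jumps at the boundary between 1-RSB and 2-RSB, and is continuous elsewhere.*

*Solutions as chords.—* Introduce
$$X_F=\frac{f'''}{2f''^{3/2}},\qquad v=qf',\qquad x=\frac{\sqrt{f''}}{f'}-\frac1{q\sqrt{f''}},$$
$$S(q)=\int_0^qv'X,\qquad S_F(q)=\int_0^qv'X_F=v(q)\,x(q). \tag{5}$$
The last equality follows by differentiation. Equation (2) says that $S(1)=S_F(1)$.

Call an interval $(c,e)$ with $c>0$ a *bridge* of constant value $X$ if
$$\int_c^e(X_F-X)=\int_c^ef''\,(X_F-X)=0 . \tag{6}$$
Since $(1/\sqrt{f''})'=-X_F$ and $(\sqrt{f''})'=f''X_F$, this means that a plateau of height $X$ carries the conditions (1) from $e$ to $c$. On such a plateau,
$$\left(q\psi-f'\chi+\psi\chi/X\right)'=v'X .$$
The expression in parentheses equals $S_F+1/X$ at both ends, so
$$\int_c^ev'\,(X_F-X)=0 . \tag{7}$$

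We will use two consequences. By (7), $x(e)$ is a weighted mean of $x(c)$ and $X$. By (6), $X_F-X$ changes sign at least twice on a bridge. Indeed, it must change sign somewhere, and if it did so only at $q_0$, then $[f''-f''(q_0)](X_F-X)$ would have a nonzero integral.

**Lemma 1.** *A pair $(K,X)$ is a solution if and only if $X=X_F$ almost everywhere on $K$, each gap $(c,e)$ with $c>0$ is a bridge, and $X=x(e)$ on a gap of the form $(0,e)$. Every solution has $S=S_F$ on $K$.*

*Proof.* Conditions (1) say that $\int_q^1(X_F-X)$ and $\int_q^1f''(X_F-X)$ vanish on $K\setminus\{0\}$. This is equivalent to the first two requirements. Given these, (7) yields $\int_q^1v'X=S_F(1)-S_F(q)$ on $K\setminus\{0\}$. Hence (2) is equivalent to $S=S_F$ on $K$. If there is a gap $(0,e)$, this means $X=x(e)$ there. If there is none, (2) follows by letting $q\to0$ in $K$. ∎

Thus, when plotted against $v$, the graph of $S$ is the graph of $S_F$ with the arc over each gap replaced by its chord. Its slope is $X$.

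Integration by parts gives $E[X_F]=E_{\rm alg}$. A second integration by parts gives
$$E[X]-E_{\rm alg}=\int_0^1f'\,(X_F-X)=\int_0^1(S_F-S)\,w,\qquad w=-\left(\frac{f'}{v'}\right)' . \tag{8}$$
The weight $w$ is positive, because $v'/f'$ is a mean of $p$ and $s$ in which the share of $s$ grows with $q$. Lower graphs therefore have higher energy.

**Chord inequality.** *Let $X_*$ be a nondecreasing solution, and let $(K,X)$ be a different solution. If $S_*\le S_F$ on $K$, then $E[X_*]>E[X]$.*

*Proof.* We have $S_*\le S$ on $K$. On each gap of $K$, the function $S$ is affine in $v$ and $S_*$ is convex in $v$. So $S_*\le S$ everywhere, and (8) gives the claim. ∎

*The selected solution.—* We first scale out $\lambda$. Define $L$ by
$$\lambda=\frac1{1+L^{s-p}} . \tag{9}$$
Then $f(q)=\lambda L^{-p}[(Lq)^p+(Lq)^s]$. The conditions of Lemma 1 keep their form when $q$ and $f$ are rescaled. From now on we therefore take $f=q^p+q^s$ on the interval $[0,L]$. This only multiplies $X$ and $E-E_{\rm alg}$ by smooth positive functions of $\lambda$. Changing the mixture now means moving the right endpoint along a fixed curve.

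Put $t=\frac sp\,q^{s-p}$ and $\tau=\frac{s-1}{p-1}\,t$, and let $h=q/f'$. Both $x-X_F$ and $h''$ are positive multiples of $2f''(qf''-f')-qf'f'''$. So is $-x'$, since (5) gives $vx'=v'(X_F-x)$. All three are therefore positive multiples of
$$Q_1=(1+t)\big[(p-1)(p-2)+(s-1)(s-2)t\big]-2(s-p)^2t . \tag{10}$$
Likewise, $-X_F'$ is a positive multiple of $3f'''^2-2f''f''''$, and hence of
$$Q_2=(1+\tau)\big[p(p-2)+s(s-2)\tau\big]-3(s-p)^2\tau . \tag{11}$$

Minimizing $Q_1/t$ shows that $Q_1$ takes negative values exactly when (4) holds. If (4) fails, $x$ is strictly decreasing, and we set $\alpha=z=\infty$.

If (4) holds, $Q_1$ is negative on one interval $\alpha<q<\beta$, with $\alpha=0$ exactly when $p=2$. On this interval $x$ increases, $x<X_F$, and $h$ is concave. Outside it the opposite holds. The zeros of $Q_1$ are simple and $x'$ vanishes at the positive ones, so $X_F'(\beta)<0$, and $X_F'(\alpha)>0$ if $p\ge3$. For $p=2$, the roots of $Q_2$ are $0$ and $2(s-3)/s$. Since $Q_2$ is quadratic, in both cases $X_F$ has a single local maximum $z$, with
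$$\alpha<z<\beta .$$
It increases on $[\alpha,z]$ and decreases on $[z,\infty)$.

When $L>z$, a continuous branch cannot reach $L$, and a plateau takes its place. The next lemma, proved in the End Matter, describes this plateau.

**Lemma 2.** *Assume (4). There are $L_*>\beta$ and a continuous, strictly decreasing function $a(L)$ on $[z,L_*]$, with $a(z)=z$, such that:*

*(a) For $z<L\le L_*$, Eqs. (6) and (7) hold on $(a(L),L)$ with a value $X_1\ge x(L)$, and $X_1=x(L)$ exactly when $L=L_*$. On this interval $X_F-X_1$ has the successive signs $-,+,-$, and it is negative at both ends.*

*(b) For $L>z$ there is no other bridge $(c,L)$ of value at least $x(L)$.*

*(c) The tangent to $h$ at $L_*$ meets $h$ at $a(L_*)$. We have $a(L_*)=0$ for $p=2$, and $0<a(L_*)<\alpha$ for $p\ge3$.*

Extend $a=a(L)$ by setting $a=L$ for $L\le z$. For $L>L_*$, set $a=0$ and $X_1=x(L)$. With $b=\min(\alpha,a)$, define
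$$X_*(q)=\begin{cases}x(b),&0<q<b,\\ X_F(q),&b<q<a,\\ X_1,&a<q<L,\end{cases} \tag{12}$$
omitting empty intervals. By Lemma 1 this is a solution.

It is also nondecreasing. If $a>\alpha$, the lower plateau joins the increasing branch continuously, and the upper plateau has $X_1>X_F(a)$. If $0<a\le\alpha$ and $a<L$, then $x(a)\le X_1$, because their weighted mean $x(L)$ is at most $X_1$.

*Proof that $X_*$ is the unique maximizer.* Since $x$ decreases on $(0,b)$, we have $S_*=v\,x(b)\le S_F$ there. On $[b,a]$ the two functions agree. Thus $S_*\le S_F$ on $[0,a]\cup\{L\}$. For $L\le z$ this is the whole interval, and the chord inequality finishes the proof. In particular, (i) holds.

Let $L>z$, and let $(K,X)$ be stable. Since $X_F$ decreases on $[z,L]$, this interval contains neither a bridge nor a continuous branch. So $K$ has a top gap $(c,L)$ with $c<z$. If $c=0$ or $c=a$, the chord inequality applies again.

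Otherwise, Lemma 2(b) shows that the value $X$ on this gap is below $x(L)$. By the weighted mean property, $x(c)>x(L)>X$. If $c>\alpha$, then $X_F(c)>x(c)>X$, and $X_F-X$ changes sign at most once on $(c,L)$. This is impossible for a bridge. Hence $c\le\alpha$, and on $[0,c]$ we have
$$S_F=vx\ge v\,x(L)\ge S_* ,$$
where the last step is the convexity of $S_*$. The chord inequality applies in this case too. ∎

*The $(2+s)$ models.—* For $s>3$ we have $b=\alpha=0$. Equation (12) is FRSB for $L\le z$, 1-FRSB for $z<L<L_*$, and 1-RSB for $L\ge L_*$.

The point $z$ is given by $\tau=2(s-3)/s$. By Lemma 2(c), $L_*$ solves $h(L)-Lh'(L)=h(0)$, that is, $L^2f''(0)f''(L)=f'(L)^2$. This gives $L_*^{s-2}=2(s-3)/s$. By (9), the boundaries are
$$\lambda_{\text{1-1F}}=\frac{s}{3(s-2)},\qquad \lambda_{\text{1F-F}}=\frac{s^2(s-1)}{(s-2)(s^2+s+6)} , \tag{13}$$
which proves (ii).

*The $(3+s)$ models and higher orders.—* Let $p\ge3$ and assume (4). The function $a(L)$ decreases from $z>\alpha$ to $a(L_*)<\alpha$, so it equals $\alpha$ at a unique $L_2\in(z,L_*)$. Reading off (12) gives Table I.

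**Table I.** Phases for $p\ge3$ under condition (4), in order of increasing $\lambda$.

| Range | Phase | Values of $X_*$, from low to high $q$ |
|---|---|---|
| $L\ge L_*$ | 1-RSB | $x(L)$ |
| $L_2\le L<L_*$ | 2-RSB | $x(a),\ X_1$ |
| $z<L<L_2$ | 2-FRSB | $x(\alpha),\ X_F,\ X_1$ |
| $\alpha<L\le z$ | 1-FRSB | $x(\alpha),\ X_F$ |
| $L\le\alpha$ | 1-RSB | $x(L)$ |

The boundary $L_*$ is given by the double tangent to $h=q/f'$. There the two plateaus have positive widths and equal heights. The last two boundaries are explicit:
$$\lambda_{\text{2F-1F}}=\frac{s(s-1)}{s(s-1)+p(p-1)\tau_+},\qquad \lambda_{\text{1F-1}}=\frac{s}{s+p\,t_-} . \tag{14}$$
Here $\tau_+$ is the larger root of $Q_2$, and $t_-$ is the smaller root of $Q_1$. For the $(3+15)$ model, (14) gives $0.9672$ and $0.9960$, in agreement with the values $0.967$ and $0.996$ of Ref. [9].

For $p=3$ and $s=10$, we have $Q_1=2(1-6t)^2$. As $s\downarrow10$, the points $\alpha$, $z$, and $\beta$ therefore merge at the point $q_0$ where $t=1/6$. By (9), $L=q_0$ corresponds to $\lambda=20/21$. The End Matter shows that $L_*$, and hence $L_2$, has the same limit. This proves (iii).

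*Exact asymptotic energies.—* In the original variables, Eqs. (3) and (12) give
$$E_\infty=-\frac{f'(1)}{\sqrt{f''(1)}}-x(b)f(b)-\int_b^af'X_F-X_1\,[f(1)-f(a)] , \tag{15}$$
where the terms of empty intervals are omitted.

We prove (iv) in the rescaled variables. By (8), only the plateaus contribute to $E_\infty-E_{\rm alg}$, so the difference vanishes in the FRSB phase. It remains to show that each plateau contributes a positive amount.

A plateau on $(0,e)$ contributes
$$W(e)=\int_0^e[x-x(e)]\,v\,w,\qquad W'(e)=-x'(e)\int_0^ev\,w . \tag{16}$$
This is positive for $0<e\le\alpha$, since $x$ decreases there.

For $z<L\le L_*$, the upper plateau contributes $U=\int_a^Lf'(X_F-X_1)$. Now $f'$ is a strictly concave function of $v'$, because $f''/v''=(1+\tau)/(p+s\tau)$ is strictly decreasing. Subtract from $f'$ the affine function of $v'$ that agrees with it at the two sign changes of $X_F-X_1$. By (6) and (7), this leaves $U$ unchanged. The remainder has the signs $-,+,-$, as does $X_F-X_1$. Hence $U>0$.

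At $L=L_*$ the solution is 1-RSB, so these two cases give $W(L_*)>0$. For $L>L_*$ the excess energy is $W(L)$, which increases by (16) because $L_*>\beta$. This proves (iv).

In a pure model $w=0$, so $E=E_{\rm alg}$ at $\lambda=0$ and $\lambda=1$. Part (v) follows by differentiating $W$ and $U$, as shown in the End Matter.

*Discussion.—* Within the ansatz, the phase diagram comes from a fixed curve with a moving endpoint. The quadratics (10) and (11) determine the shape of the curve, and the highest energy belongs to the lowest of the stable chord interpolations. The same picture explains why the 1-RSB energy can fall below $E_{\rm alg}$. In the FRSB phase, for example, $S_F$ is convex in $v$, so the single chord lies above it.

The theorem concerns the asymptotic equations, as does the derivation in Ref. [9]. We do not prove that gradient flow approaches the ansatz or obeys the selection rule. Finite-time integrations have been read both against complete loss of memory [8] and in support of the predicted states [9]. Nor do we construct the composition law inside a discrete scale, which Ref. [9] defers to a companion paper. It enters neither the phase boundaries nor the energies.

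---

[1] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993).

[2] L. F. Cugliandolo and J. Kurchan, J. Phys. A **27**, 5749 (1994).

[3] A. Crisanti and L. Leuzzi, Phys. Rev. B **73**, 014412 (2006).

[4] A. Crisanti and L. Leuzzi, Phys. Rev. B **76**, 184417 (2007).

[5] A. Jagannath and I. Tobasco, *Low temperature asymptotics in spherical mean field spin glasses*, arXiv:1602.00657.

[6] A. Auffinger and Q. Zeng, Commun. Math. Phys. **370**, 377 (2019).

[7] A. Auffinger and Y. Zhou, Commun. Math. Phys. **406**, 314 (2025).

[8] G. Folena and F. Zamponi, SciPost Phys. **15**, 109 (2023).

[9] J. Lang, V. Citro, L. Leuzzi, and F. Ricci-Tersenghi, *Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses*, arXiv:2608.20623 (2026).

[10] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[11] B. Huang and M. Sellke, Commun. Pure Appl. Math. **78**, 60 (2025).

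[12] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer, 1976), Part Five, Chap. 1.

---

## End Matter

*Asymptotic response equation.—* In this paragraph we use the original variables. For times $t'<u<t$, the ansatz expresses $C(u,t')$ as a function $\bar g(c,q)$ of $c=C(t,u)$ and $q=C(t,t')$. The asymptotic response equation, which is our starting assumption, is
$$\kappa\chi(q)-\int_q^1f''(c)X(c)\,\chi(\bar g(c,q))\,dc=1 .$$
This is Eq. (6) of Ref. [9], with their $F=1/\kappa-\chi$ and $H=\psi-\kappa$.

Let $e\in K$ and $0<q\le e$. Ultrametricity and the monotone decay of correlations give $\bar g(c,q)=q$ for $c>e$, and $q\le\bar g(c,q)\le e$ for $q<c<e$. Hence
$$1-\psi(q)\chi(q)=\int_q^ef''(c)X(c)\,[\chi(q)-\chi(\bar g(c,q))]\,dc .$$
Setting $q=e$ gives $\psi(e)\chi(e)=1$. The left side therefore equals $\int_q^eX(f''\chi-\psi)$. The right side lies between $0$ and $\big(\int_q^ef''X\big)\big(\int_q^eX\big)$. Dividing by $\int_q^eX$ and letting $q\uparrow e$ gives $\psi(e)=f''(e)\chi(e)$. Since $\chi>0$, these two relations are (1).

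*The upper plateau.—* We prove Lemma 2 by maximizing a function of one variable. Impose (1) at $L$, and continue $\chi$ and $\psi$ to all $q\ge0$ with a constant $X>0$. Then
$$P(q):=\psi\chi-1=X\,(L-q)\,[f'(L)-f'(q)]\,[Y(q,L)-X],$$
where
$$Y(q,L)=\frac{\sqrt{f''(L)}}{f'(L)-f'(q)}-\frac1{(L-q)\sqrt{f''(L)}} .$$
The function $Y$ is positive for $q<L$ because $f'$ is strictly convex, and $Y(0,L)=x(L)$. Taylor expansion shows that $Y$ is smooth at $q=L$, with
$$Y(L,L)=X_F(L),\qquad \partial_qY(L,L)=\tfrac13X_F'(L). \tag{A1}$$

Since $P'=X(f''\chi-\psi)$, conditions (1) hold at $c\in(0,L)$ exactly when $P(c)=P'(c)=0$. Thus *the bridges $(c,L)$ correspond to the interior critical points of $Y(\cdot,L)$*, and their value is $Y(c,L)$.

*Step 1: uniqueness.* Consider a bridge of value $X\ge x(L)$. The function $P$ is a combination of $1,q,q^{p-1},q^p,q^{s-1},q^s$. Its constant term is nonpositive and its leading coefficient is negative, so its coefficients change sign at most four times. Descartes' rule, which holds for real exponents [12], bounds the number of positive zeros, counted with multiplicity, by the number of sign changes.

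Hence $c$ and $L$ are exactly double zeros, and $P<0$ at every other positive point. At both zeros,
$$0>P''=2Xf''\,(X_F-X).$$
It follows that $c$ is the only maximizer of $Y(\cdot,L)$ on $(0,L]$, and that it is nondegenerate. Also, $X_F$ is below its mean $X$ at both ends of the bridge, so it has an interior maximum. Therefore $c<z<L$, and $X_F-X$ has the signs $-,+,-$.

*Step 2: existence.* For $X=x(L)$ we have $P(0)=0$, and so
$$P(q)=\frac{Xf'(q)}{\chi(0)}\,[\chi(0)\chi(q)-h(q)] .$$
The double zero at $L$ identifies the affine function $\chi(0)\chi(q)$ as the tangent to $h$ at $L$. For $0<q<L$, the difference $Y(q,L)-x(L)$ therefore has the sign of
$$d(q,L)=h(L)+h'(L)(q-L)-h(q).$$

For $L>\beta$, convexity gives $d<0$ on $[\beta,L)$. For $L\ge\beta$, let $m(L)=\max_{0\le q\le\beta}d(q,L)$, with $h(0)=\infty$ if $p\ge3$. This continuous function is strictly decreasing, because $\partial_Ld=h''(L)(q-L)$. It is positive at $\beta$, because $h$ is concave on $(\alpha,\beta)$. It is negative for large $L$, because $h(L)$ and $Lh'(L)$ tend to zero. Let $L_*$ be its zero. For $L>L_*$, there is no bridge $(c,L)$ of value at least $x(L)$.

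For $z\le L<L_*$, the maximum of $Y(\cdot,L)$ on $[0,L]$ exceeds $Y(0,L)=x(L)$. This follows from $m(L)>0$ if $L\ge\beta$, and from $X_F(L)>x(L)$ if $L<\beta$. When $L>z$, (A1) excludes a maximum at $q=L$, so the maximizer $a(L)$ is interior and defines a bridge. When $L=z$, Step 1 excludes an interior maximizer, so $a(z)=z$. The maximizer is unique, and hence continuous in $L$.

*Step 3: the point $L_*$.* At $L=L_*$ we have $d\le0$, with equality at some $c\le\beta$. If $c>0$, then $c$ maximizes $Y(\cdot,L_*)$, so $(c,L_*)$ is a bridge of value $x(L_*)$. By Step 1 this $c$ is unique and lies below $z$. It also satisfies $x(c)=x(L_*)>X_F(c)$, which forces $c<\alpha$.

For $p=2$ we must therefore have $c=0$. For $p\ge3$, the value $c=0$ is excluded by $h(0)=\infty$. In both cases the contact point is unique, and we call it $a(L_*)$. As $L\uparrow L_*$, we have $a(L)<z$ and $d(a(L),L)>0$, so $a(L)\to a(L_*)$.

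For $p=2$, Eqs. (6) and (7) pass to this limit. The sign pattern also persists, since $X_F(0)=0$ and $X_F(L_*)$ are both below $x(L_*)$.

*Step 4: monotonicity.* For $L>z$, wherever $a>0$, nondegeneracy and the implicit function theorem make $a(L)$ smooth. Let $D=X_1-X_F$, and let $M$ be the mean of $f''$ on $(a,L)$. Differentiating the two equations (6) and eliminating $dX_1/dL$ gives
$$[f''(L)-M]\,D(L)=[f''(a)-M]\,D(a)\,a'(L).$$
Here $D(a),D(L)>0$ and $f''(a)<M<f''(L)$, so $a'<0$. ∎

*The multicritical point.—* For $p=3$ and $s=10$, the function $h$ is strictly convex. For any fixed $L>q_0$, we thus have $d(\cdot,L)<0$ on $[0,L)$. Also, $h\to\infty$ as $q\to0$, uniformly for $s$ near $10$. By continuity, $m(L)<0$ for $s$ slightly above $10$. Then $\beta<L_*<L$, which proves that $L_*\to q_0$.

*Order of the transitions.—* The energy $E_{\rm alg}$ and the rescaling are smooth in $\lambda$, so it suffices to study the rescaled excess energy $V(L)$. If (4) fails, then $V=W(L)$ is smooth. Otherwise $V=W(b)+U$ for $L\le L_*$, with $U=0$ for $L\le z$, and $V=W(L)$ for $L\ge L_*$. This function is continuous.

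The term $W(b)$ vanishes for $p=2$. For $p\ge3$ it is continuously differentiable across $L=\alpha$ and $L=L_2$, because $W'(\alpha)=0$ by (16).

Integration by parts gives $U=\mathcal U(a(L),L)$ and $W(L)=\mathcal U(0,L)$, where
$$\mathcal U(c,L)=\int_c^L\Big\{\sqrt{f''(q)}-f''(q)\Big[f''(L)^{-1/2}+Y(c,L)(L-q)\Big]\Big\}\,dq .$$
For a bridge, the integrand vanishes at $q=c$ and $\partial_cY(c,L)=0$. Hence $\partial_c\,\mathcal U=0$, and
$$\frac{dU}{dL}=(\partial_L\,\mathcal U)(a(L),L).$$
This tends to zero as $L\downarrow z$, since the interval collapses and the integrand vanishes at $q=L$. For $p=2$, it tends to $W'(L_*)$ as $L\uparrow L_*$. Thus $V'$ is continuous, except possibly at $L_*$ for $p\ge3$.

In the 2-RSB phase, the difference $v\,x(L)-S_*$ is a triangular function of $v$ with height $v(a)[x(L)-x(a)]$. By (8),
$$V(L)-W(L)=A(L)\,[x(L)-x(a(L))],$$
where $A$ is smooth and positive up to $L_*$. The bracket vanishes at $L_*$. Its left derivative there is $x'(L_*)-x'(a)a'$, which is negative because $x'(L_*)$, $x'(a)$, and $a'$ are all negative. Since $V=W$ for $L\ge L_*$, the derivative $V'$ jumps at $L_*$. This proves (v). ∎
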